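# When Every Good Predictor Is a Bad Controller: The Prediction–Control Frontier under an Unknown Image Eigenbasis

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge model of a visual neuron can predict natural responses accurately and still overstate the effect of the images it synthesizes (Wang et al., 2026). We show that in some regimes no learning algorithm avoids this. We take a linear neuron, Gaussian images with $d$ pixels, and control by plain gradient ascent, in small steps if the model is nonlinear. The learner either does not know the eigenbasis of the image covariance or is rotation-equivariant.

Suppose the neuron is tuned to modes with variance in $[s/2,s]$, and put $d_p=\sum_j\min(1,s_j/s)^p$, summed over the covariance eigenvalues. When noise does not exceed signal, $O(d_2)$ natural trials yield an accurate predictor. We prove that a model that is both accurate and calibrated for control needs order $d_1$ natural images, labeled or not, or else order $d$ closed-loop trials. Given the $O(d_2)$ trials, either budget suffices. The ratio $d_1/d_2$ is logarithmic for the spectrum $s_j=1/j$ and can reach order $\sqrt d$. The lower bound holds at finite sample size, for nonlinear models, and without response noise. In the limit where labeled trials far exceed $d_2$ and the number of images is proportional to $d_1$, we determine exactly the least prediction error compatible with a required control slope.

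## 1 Introduction

An encoding model becomes a controller when its input gradient is used to edit an image. The model claims a change in the response, and the *control slope* is the fraction of that change the neuron delivers. Equally accurate models can have very different slopes *in vivo* (Prince et al., 2026). Wang et al. (2026) explained this in a linear teacher–student model. They showed that prediction and control favor different ridge penalties, and that prediction-equivalent feature maps can control very differently. These results concern particular estimators. They leave open whether a better regularizer, a learned backbone, or feedback from the neuron could deliver both goals.

We identify an obstruction that survives all three remedies. A learner that does not know the image eigenbasis can aim its gradient only along directions it has seen. Each image contains a little of the neuron's preferred mode and much unrelated low-variance content. Accurate prediction requires amplifying the preferred mode to full strength, which amplifies the unrelated content too. That content is weighted by $s_j^2$ in the prediction error but by $s_j$ in the squared gradient norm. It can therefore be negligible for prediction and decisive for control.

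Our contributions, for Gaussian images with an unknown eigenbasis, are: **(i)** a finite-sample inequality between accuracy and control slope, covering nonlinear students and adaptive closed-loop trials (Sec. 3); **(ii)** a matching construction, which gives the data requirement of joint prediction and control, up to constants, for every spectrum and every linear neuron tuned to one octave of variance (Sec. 4); **(iii)** the exact asymptotic prediction–control frontier over all learners, in a regime where prediction alone can be made perfect (Sec. 5). Proofs are in Apps. A–C.

**Related work.** The loss $(1-\text{slope})^2$ is that of the classical control problem (Zaman, 1981; Berger et al., 1982), where the controller need not also predict. Rotation invariance is a standard route to prediction lower bounds (Ng, 2004; Warmuth et al., 2020; Ayme & Loureiro, 2025) and to removing adaptivity from queries (Sun et al., 2019). We use both ideas.

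On the prediction side, two effective ranks govern benign overfitting (Bartlett et al., 2020). Undoing the shrinkage caused by a long spectral tail is known to help (Kobak et al., 2020; Tsigler & Bartlett, 2023; Freeman, 2025), and Lu et al. (2026) optimize prediction over spectral filters. Our estimator borrows the tail correction, and we do not claim its prediction guarantee as new. Expected projections like that of Lemma 6 were studied by Dereziński et al. (2020) and Freeman (2025).

The closest trade-offs concern adversarial robustness. Hao & Zhang (2024) prove a noise-driven one within the ridge family. For Gaussian-mixture classification, Schmidt et al. (2018) prove a sample gap of about $\sqrt d$, and Carmon et al. (2019) close it with unlabeled data. We study control calibration, allow arbitrary spectra and closed-loop trials, and obtain an exact frontier.

## 2 One hidden basis, three kinds of data

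**Teacher and images.** Fix $\Lambda=\mathrm{diag}(s_1,\dots,s_d)\succ0$ and $b\ne0$, and draw $O$ uniformly from the orthogonal group. Natural images are $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=O\Lambda O^\top$. The teacher is $\beta^\star=Ob$, and responses are $y=x^\top\beta^\star+\sigma\epsilon$ with independent $\epsilon\sim\mathcal N(0,1)$. Write $\|h\|_\Lambda^2=h^\top\Lambda h$ and $S=\|b\|_\Lambda^2$. The teacher is *tuned to* an interval if $b_j=0$ whenever $s_j$ lies outside it.

**Learners.** A learner is any measurable, possibly randomized, procedure. It may know $\Lambda$, $b$ and $\sigma$, but not $O$. It receives:

1. $M$ independent natural images;
2. the responses to $n\le M$ of them;
3. the noiseless responses to $T$ arbitrary stimuli, which it chooses adaptively (*closed-loop trials*).

It returns a locally Lipschitz student $f$, with $f$ and $\nabla f$ square-integrable under the image distribution. Images used to pretrain a backbone count toward $M$.

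A learner is *rotation-equivariant* if rotating the problem rotates its stimuli and its student, in law. Its scores then have the same law for every $O$, so our bounds hold at each fixed covariance. Examples are pixel ridge with any fixed or cross-validated penalty, principal component regression, radial kernel regression, and fully connected networks trained by stochastic gradient descent from i.i.d. centered Gaussian first-layer weights.

**Scores.** For a fresh natural seed $x_0$, set

$$E_{gen}=\mathbb E_{x_0}\big(f(x_0)-x_0^\top\beta^\star\big)^2,\qquad N=\mathbb E_{x_0}\nabla f(x_0)^\top\beta^\star,\qquad D=\mathbb E_{x_0}\|\nabla f(x_0)\|^2 .$$

A small gradient step changes the true response at mean rate $N$ and the predicted response at mean rate $D$. We put $\mathrm{slope}=N/D$, or $0$ if $D=0$. For linear students these are the scores of Wang et al. (2026), with $E_{acc}/S=(1-\mathrm{slope})^2$ and $R^2_{acc}=1-(1/\mathrm{slope}-1)^2$.

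**Two effective ranks.** Define

$$d_1(s)=\sum_j\min(1,s_j/s),\qquad d_2(s)=\sum_j\min(1,s_j/s)^2 .$$

They satisfy $d_2\le d_1\le\sqrt{d\,d_2}\le d$.

## 3 Arbitrary learners: accuracy limits the control slope

The share of a mode of variance $s$ that the data can expose is bounded by

$$q(s)=\frac{M+1}{d_1(s)}+\frac{T+1}{d}. \tag{1}$$

Let $u=O^\top\mathbb E_{x_0}\nabla f(x_0)$ be the student's average gradient in the eigenbasis.

**Proposition 1** (Universal dissociation; proof: App. A). *In the model of Sec. 2, the following hold for every learner and every $\sigma\ge0$.*

*(a) Any nonzero image edit $\delta x$ computed from the data and the seed satisfies*
$$\mathbb E\cos^2(\delta x,\beta^\star)\le\sum_jq(s_j)\,b_j^2/\|b\|^2 .$$

*(b) If $\mathbb ED<\infty$, then $\mathbb ED\ge\sum_j(\mathbb Eu_j)^2/q(s_j)$.*

*(c) If the teacher is tuned to $[s/L,s]$, then*
$$\mathbb E\Big[\mathrm{slope}\cdot\Big(1-\sqrt{L\,E_{gen}/S}\Big)_+\Big]\le q(s). \tag{2}$$

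Part (b) turns the norm inflation that Wang et al. computed for ridge into a lower bound for every learner. Part (c) says that when $q(s)$ is small, an accurate student almost always overstates its control. Part (a) limits the response change per unit of pixel change, whatever the synthesis method.

The difficulty lies in meeting both goals with one model. When $\sigma=0$, the minimum-norm interpolator is an orthogonal projection of $\beta^\star$, so its slope is exactly one at every sample size.

Bayesian estimation, the usual remedy for the optimizer's curse (Smith & Winkler, 2006), does not escape (2). The posterior mean of $\beta^\star$ does satisfy $\mathbb E[N\mid\text{data}]=D$. But the best linear predictor is $\mathbb E[\Sigma\mid\text{data}]^{-1}\mathbb E[\Sigma\beta^\star\mid\text{data}]$, which is in general a different vector.

## 4 Shifted spectral filters: the data requirement of control

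Call a sequence of problems *predictable* if, after rescaling pixels and responses,

$$S=1,\qquad \text{the teacher is tuned to }[1,\infty),\qquad \sigma=O(1),\qquad d_2(1)/n\to0 .$$

Since $d_2(1)\ge1$, this forces $n\to\infty$. Define the *load* $\omega_n=d_1(1)/M$ and the *tuning profile* $\nu_n=\sum_js_jb_j^2\,\delta_{s_j}$. The profile is a probability measure on the compact interval $[1,\infty]$.

Let $t$ be continuous on $[1,\infty]$. Extend it by zero on $(-\infty,1/2]$ and linearly on $[1/2,1]$, and put $g(r)=t(r)/r$, with $g(0)=0$. Let $X\in\mathbb R^{M\times d}$ hold all the images. Let $\tilde y_i=(M/n)y_i$ for labeled images and $\tilde y_i=0$ otherwise. Define

$$\hat\beta_t=\frac1M X^\top g\Big(\frac{XX^\top}{M}-\omega_nI\Big)\tilde y. \tag{3}$$

The shift removes the tail's contribution to the Gram matrix, and the cutoff removes the label noise.

**Proposition 2** (Scores of the shifted filter; proof: App. B). *Along any predictable sequence,*

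$$\|O^\top\hat\beta_t-t(\Lambda)b\|_\Lambda=o_P(1),\qquad \|\hat\beta_t\|^2=\int t(r)^2\,\frac{r+\omega_n}{r^2}\,d\nu_n+o_P(1+\omega_n).$$

With $t=1$ on $[1,\infty]$, prediction is asymptotically perfect at any load, while the squared norm grows with the load.

**Corollary 3** (Data requirement; proof: App. B). *For each $\varepsilon\in(0,0.01]$ there is a constant $C$, depending only on $\varepsilon$, such that the following hold for every spectrum, every teacher tuned to $[s/2,s]$, and every $\sigma^2\le S$.*

*(a) If $n\ge Cd_2(s)$, a linear student with $T=0$ has $E_{gen}\le\varepsilon S$ with probability at least $1-\varepsilon$.*

*(b) If also $M\ge Cd_1(s)$, the same student has both $E_{gen}\le\varepsilon S$ and $|\mathrm{slope}-1|\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(c) Any learner with the guarantee in (b) must have*
$$\frac{M+1}{d_1(s)}+\frac{T+1}{d}\ge0.84 .$$

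With $T=d$ the teacher can be measured exactly, so both terms in (c) have the right order.

| Spectrum | Tuning level $s$ | $d_2(s)$ | $d_1(s)$ |
|---|---|---|---|
| $s_j=j^{-\alpha}$, $\alpha>1$ | $s_k$ | $k$ | $k$ |
| $s_j=1/j$ (scale-invariant images) | $s_k$ | $k$ | $k\log(d/k)$ |
| $s_j=j^{-\alpha}$, $\frac12<\alpha<1$ | $s_k$ | $k$ | $k^\alpha d^{1-\alpha}$ |
| $s_1=1$, all others $d^{-1/2}$ | $s_1$ | $1$ | $\sqrt d$ |

Table 1: Orders of the two ranks, for fixed $\alpha$ and $k\le d/2$. The last row has the largest possible order of $d_1/d_2$.

**The proportional regime.** The obstruction also appears at bounded aspect ratio and bounded condition number. Take $d=\gamma n$, $s_1=1$, all other eigenvalues $\gamma^{-3/4}$, and $b=e_1$. As $n\to\infty$, $d_2(1)/n\to\gamma^{-1/2}$ and $d_1(1)/n\to\gamma^{1/4}$. For a large fixed $\gamma$, Corollary 3(a) gives $R^2_{gen}\ge0.99$ with probability $0.99$. Yet with $M=n$ and $T\le n$, the right side of (2) is at most $\gamma^{-1/4}+\gamma^{-1}+o(1)$.

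## 5 The exact frontier: images versus closed-loop trials

Consider a predictable sequence with

$$\omega_n\to\omega\in(0,\infty),\qquad T/d\to\rho\in[0,1),\qquad \nu_n\Rightarrow\nu\ne\delta_\infty . \tag{4}$$

The teacher may now spread over many octaves. The natural images expose a fraction $r/(r+\omega)$ of a mode of variance $r$. Closed-loop trials expose a fraction $\rho$ of the rest of the teacher.

A learner can weight the first part by a function $\varphi(r)$ and the second by a single scalar $c$. The resulting gain on each mode, and the corresponding scores, are

$$t(r)=\frac{r\varphi(r)+\rho\omega c}{r+\omega},\qquad \mathsf N=\int\frac{t(r)}r\,d\nu,\qquad \mathsf D=\int\frac{r\varphi(r)^2+\rho\omega c^2}{r(r+\omega)}\,d\nu .$$

At $r=\infty$ we have $t=\varphi$ and both integrands are zero. For $a>0$ define the convex program

$$\mathcal E(a)=\min\Big\{\int(1-t)^2d\nu\;:\;\varphi\in L^2(\nu),\ c\in\mathbb R,\ \mathsf N\ge a\,\mathsf D\Big\}. \tag{5}$$

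**Proposition 4** (Prediction–control frontier; proof: App. C). *Take a predictable sequence satisfying (4), and fix $a>0$.*

*(a) For every sequence of learners, linear or not, and every $\varepsilon>0$,*
$$\mathbb P\big(\mathrm{slope}\ge a\ \text{ and }\ E_{gen}\le\mathcal E(a)-\varepsilon\big)\to0 .$$

*(b) Some sequence of learners with linear students has $E_{gen}\to\mathcal E(a)$ and $\mathrm{slope}\to a'\ge a$ in probability. If $\mathcal E(a)>0$, then $a'=a$.*

*(c) The function $\mathcal E$ is continuous, and $\mathcal E(1)>0$. If $\nu=\delta_1$, then*
$$\mathcal E(a)=\Big(1-\frac{q_*}{a}\Big)_+^2,\qquad q_*=\frac{1+\rho\omega}{1+\omega}. \tag{6}$$

Throughout this regime, perfect prediction is attainable by Proposition 2, yet calibration costs a fixed share of the explained variance. The frontier does not depend on $\sigma$, so cleaner recordings do not move it.

**An example.** Take $\nu=\delta_1$, $\omega=9$ and $\rho=0$. In the limit, every perfect predictor has slope at most $0.1$, which for a linear student means $R^2_{acc}\le-80$. Every calibrated student has $R^2_{gen}\le0.19$.

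Raising $q_*$ to $1/2$ takes either $d_1$ natural images in total, with no new recordings, or $4d/9$ noiseless closed-loop trials. Since $d_1=o(d)$ in this regime, unlabeled images are by far the more effective resource.

## 6 Discussion

When the eigenbasis must be learned, prediction–control dissociation can be a property of the data rather than of the estimator. Between $d_2$ and $d_1$ images, no penalty, architecture or training objective removes it, and neither do $o(d)$ closed-loop trials. What removes it cheaply is information about the image distribution. This suggests a role for large-scale pretraining that held-out accuracy would not reveal.

**Limitations.** The bounds need not hold at a fixed covariance for learners with built-in knowledge of its basis, such as convolutional or Fourier-based ones. We do not claim that this mechanism explains the *in vivo* results.

The slope refers to plain gradient ascent, and to infinitesimal steps for nonlinear students. A separate gain applied during synthesis can change the slope, although it cannot improve the alignment in Proposition 1(a).

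The exact frontier lives in a regime where $d/M\to\infty$. At fixed aspect ratio we obtain bounds only up to constants. The learner attaining the frontier is tuned using the spectrum and the profile $\nu$, and it uses noiseless closed-loop responses when $\rho>0$.

## A Arbitrary learners: proofs

Write $x_i=O\xi_i$ for $i=0,\dots,M$, where $x_0$ is the seed. The vectors $\xi_i\sim\mathcal N(0,\Lambda)$ are independent of each other and of $O$. Let $P_+$ be the orthogonal projector onto their span.

### A.1 The visible subspace

**Lemma 5.** *Suppose $M+T+2\le d$. Let $v$ be a unit vector computed from the learner's observations, its random bits, and $x_0$. There is a random subspace $U$ such that $O^\top v$ lies in the range of $\Pi=P_++P_U$. Given $\xi_0,\dots,\xi_M$, the subspace $U$ is uniform among $(T+1)$-dimensional subspaces of $\ker P_+$.*

*Proof.* Apply Gram–Schmidt to the $T$ stimuli followed by $v$, starting from $\mathrm{span}(x_0,\dots,x_M)$. If a vector already lies in the current span, take a new direction by a fixed rule. This gives orthonormal vectors $o_1,\dots,o_{T+1}$.

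Let $\mathcal F_k$ be generated by all pairs $(\xi_i,x_i)$, the response noise, the random bits, and $O^\top o_1,\dots,O^\top o_k$. The response to a stimulus $\tilde x$ is a function of $O^\top\tilde x$. Hence the first $k$ closed-loop responses, and therefore $o_{k+1}$, are $\mathcal F_k$-measurable.

By induction, given $\mathcal F_k$, the matrix $O$ is uniform among orthogonal maps consistent with the revealed pairs. So $O^\top o_{k+1}$ is uniform on the unit sphere orthogonal to the $\xi_i$ and to $O^\top o_1,\dots,O^\top o_k$. Let $U$ be the span of the vectors $O^\top o_k$. ∎

**Lemma 6.** *Let $P$ project onto the span of $m\le d$ independent $\mathcal N(0,\Lambda)$ vectors. Then $\mathbb EP$ is diagonal, with entries $p_j\le m/d_1(s_j)$.*

*Proof.* Coordinate sign flips preserve the law of the vectors, so $\mathbb EP$ is diagonal. Let $Z$ be an $m\times d$ standard Gaussian matrix, and put $\Phi(s_1,\dots,s_d)=\mathbb E\log\det(Z\Lambda Z^\top)$. Since $P=\Lambda^{1/2}Z^\top(Z\Lambda Z^\top)^{-1}Z\Lambda^{1/2}$, we have $p_j=s_j\,\partial_j\Phi$.

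The function $\Phi$ is symmetric and concave. By Cauchy–Binet,
$$\det(Z\Lambda Z^\top)=\sum_{|J|=m}\det(Z_J)^2\prod_{j\in J}s_j,$$
so $\Phi$ is also convex in the variables $\log s_j$.

The partial derivatives of a symmetric convex function are ordered like its arguments. This follows from monotonicity of the gradient between a point and its transposition. Convexity in $\log s$ thus gives $p_l\ge p_j$ when $s_l\ge s_j$. Concavity in $s$ gives $p_l/s_l\ge p_j/s_j$ when $s_l\le s_j$. Therefore
$$m=\sum_lp_l\ge p_j\sum_l\min(1,s_l/s_j)=p_j\,d_1(s_j).\qquad∎$$

### A.2 Proof of Proposition 1

*Step 1: alignment.* We claim that, for $v$ as in Lemma 5 and any fixed $h$,

$$\mathbb E\,(v^\top Oh)^2\le\sum_jq(s_j)h_j^2. \tag{7}$$

If $M+T+2>d$, then $q>1$ and (7) is trivial. Otherwise $(v^\top Oh)^2\le h^\top\Pi h$, and $\mathbb E\Pi$ is diagonal with entries
$$p_j+(1-p_j)\frac{T+1}{d-M-1}.$$
This expression is nondecreasing in $p_j$, and $p_j\le\bar p_j:=(M+1)/d_1(s_j)$ by Lemma 6. Since $d_1\le d$, we have $1-\bar p_j\le(d-M-1)/d$. The entry is therefore at most $q(s_j)$, which proves (7). Taking $h=b$ proves (a).

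*Step 2: gradients.* Take $v=\nabla f(x_0)/\|\nabla f(x_0)\|$, or a fixed unit vector where the gradient vanishes. Put $C_h=\mathbb E_{x_0}(v^\top Oh)^2$. Cauchy–Schwarz over the seed gives

$$(u^\top h)^2\le D\,C_h,\qquad\text{hence}\qquad 2u^\top h\le D+C_h. \tag{8}$$

Take expectations, apply (7), and choose $h_j=\mathbb Eu_j/q(s_j)$. This proves (b).

*Step 3: accuracy.* Gaussian integration by parts gives $\mathbb E_{x_0}[f(x_0)x_0]=\Sigma Ou$. So $x\mapsto x^\top Ou$ is the $L^2$ projection of $f$ onto linear functions, and

$$E_{gen}\ge\|u-b\|_\Lambda^2,\qquad N=u^\top b. \tag{9}$$

For a teacher tuned to $[s/L,s]$ we have $S\cdot b^\top\Lambda^{-1}b\le L\|b\|^4$. Thus
$$N\ge\|b\|^2-\sqrt{E_{gen}\,b^\top\Lambda^{-1}b}\ \ge\ \|b\|^2\Big(1-\sqrt{LE_{gen}/S}\Big).$$
When the last bracket is positive, so are $N$ and $D$, and (8) gives $\mathrm{slope}\cdot N\le C_b$. The integrand of (2) is therefore at most $C_b/\|b\|^2$. Since $q$ is nondecreasing, (7) proves (c). ∎

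*Remark (Nonlinear neurons).* Lemma 5 uses only that responses depend on a stimulus through $O^\top\tilde x$. Let the neuron be $f^\star=F(z)$ with $z=x^\top Oe_j/\sqrt{s_j}$, where $F\in C^2$, $|F'|\le1$ and $F''$ is bounded. Measure $E_{gen}$ against $f^\star$, and put $N=\mathbb E_{x_0}\nabla f^\top\nabla f^\star$. Integration by parts gives $s_jN=\mathbb E_{x_0}[f\cdot(zF'-F'')]$, while Cauchy–Schwarz gives $s_jN^2\le DC_{e_j}$. Step 3 then yields
$$\mathbb E\Big[\mathrm{slope}\cdot\big(\mathbb EF'^2-\|zF'-F''\|_{L^2}\sqrt{E_{gen}}\big)_+\Big]\le q(s_j).$$

## B Shifted spectral filters: proofs

The estimator is equivariant, so we set $O=I$. Write $X=Z\Lambda^{1/2}$, where $Z$ has independent columns $z_j\sim\mathcal N(0,I_M)$. Here $d_p=d_p(1)$, and matrix errors are in operator norm.

### B.1 Functions of the Gram matrix

Put $\eta=(d_2/n)^{1/4}\to0$ and $H=\{j:s_j>\eta\}$. Then $|H|\le d_2/\eta^2=\eta^2n$. Let $W=Z_H/\sqrt M$ and $G=W^\top W$. We first show that

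$$G=I+o_P(1),\qquad K_1:=\frac1M\sum_{j\notin H}s_jz_jz_j^\top=\omega_nI+o_P(1),\qquad K_2:=\frac1M\sum_{j\notin H}s_j^2z_jz_j^\top=o_P(1). \tag{10}$$

The first claim is the consistency of a standard Gaussian sample covariance when $|H|/M\to0$ (Vershynin, 2018, Ch. 4).

For the others we use the bound of Laurent & Massart (2000). For weights $\lambda_j\ge0$ and independent standard normals $\gamma_j$,
$$\mathbb P\Big(\Big|\sum_j\lambda_j(\gamma_j^2-1)\Big|>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x\Big)\le2e^{-x}.$$
Apply it with $x=3M$ on a $1/4$-net of the unit sphere with at most $9^M$ points. With probability at least $1-2e^{-M/2}$,
$$\Big\|\frac1M\sum_j\lambda_j(z_jz_j^\top-I)\Big\|\le\frac{7\|\lambda\|_2}{\sqrt M}+12\|\lambda\|_\infty .$$
Outside $H$ we have $s_j\le\eta$, $\sum s_j^2\le d_2=o(M)$, and $|\sum s_j-d_1|\le|H|=o(M)$. Taking $\lambda_j=s_j$ and then $\lambda_j=s_j^2$ proves (10).

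**Lemma 7.** *Along a predictable sequence, let $A=XX^\top/M-\omega'I$ with deterministic $\omega'=\omega_n+o(1)$. Let $g$ be a fixed continuous function on $\mathbb R$ such that $rg(r)$ has a finite limit at $+\infty$. Let $h$ be deterministic and supported on $\{j:s_j\ge1\}$, with $\|h\|_\Lambda=O(1)$. Let $\zeta$ satisfy $\|g(A)\zeta\|+\|Ag(A)\zeta\|=o_P(1)$. Put*
$$\alpha=g(A)\big(Xh/\sqrt M+\zeta\big),\qquad \beta=X^\top\alpha/\sqrt M .$$
*Then*
$$\|\beta-\Lambda g(\Lambda)h\|_\Lambda=o_P(1),\qquad \|\beta\|^2=h^\top\Lambda(\Lambda+\omega')g(\Lambda)^2h+o_P(1+\omega_n).$$

*Proof. Step 1: intertwining.* By (10), $A=W\Lambda_HW^\top+\Delta$ with $\Delta=o_P(1)$. Work on the event $\|\Delta\|\le1/2$, where $A\succeq-I/2$. We have
$$(A+I)WG^{-1}=W\Lambda_H+(I+\Delta)WG^{-1}=W(\Lambda_H+I)+o_P(1).$$
Multiplying by the two bounded resolvents gives
$$(A+I)^{-1}W=W(\Lambda_H+I)^{-1}+o_P(1).$$
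Iterating extends this to polynomials in $1/(r+1)$. By Weierstrass approximation,
$$\psi(A)W=W\psi(\Lambda_H)+o_P(1)$$
for every $\psi$ continuous on $[-1/2,\infty]$. No bound on the largest eigenvalue is needed.

Let $\theta=\Lambda_H^{1/2}h_H$, so that $Xh/\sqrt M=W\theta$ and $\|\theta\|=O(1)$. Taking $\psi=g$ and $\psi=rg$ gives
$$\alpha=Wg(\Lambda_H)\theta+o_P(1),\qquad A\alpha=W\Lambda_Hg(\Lambda_H)\theta+o_P(1).$$

*Step 2: the two norms.* On $H$,
$$\Lambda_H^{1/2}\beta_H=\Lambda_HW^\top\alpha=G^{-1}W^\top(A-\Delta)\alpha=\Lambda_Hg(\Lambda_H)\theta+o_P(1).$$
Outside $H$, $\sum_js_j\beta_j^2=\alpha^\top K_2\alpha=o_P(1)$. This proves the first claim. The second follows from $\|\beta\|^2=\alpha^\top A\alpha+\omega'\|\alpha\|^2$ and $G=I+o_P(1)$. ∎

### B.2 Proof of Proposition 2

Let $\bar y=Xb$. We apply Lemma 7 with $h=b$, $\omega'=\omega_n$ and $\zeta=(\tilde y-\bar y)/\sqrt M$. Only the condition on $\zeta$ needs checking.

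By exchangeability, the labeled set may be taken to be a uniform $n$-subset independent of $X$. Its indicator vector has covariance at most $(n/M)I$. Hence
$$\mathbb E[\zeta\zeta^\top\mid X]\preceq n^{-1}\mathrm{diag}(\bar y_i^2+\sigma^2).$$

On the event $\|\Delta\|\le1/2$, let $B$ be the spectral projector of $A$ onto $(1/2,\infty)$. Off that event, put $B=0$. Weyl's inequality gives $\operatorname{tr}B\le|H|$.

Multiplying $Z$ on the left by an orthogonal matrix preserves its law and rotates $B$ and $\bar y$ together. For an independent uniform unit vector $v\in\mathbb R^M$, it follows that
$$\mathbb E\sum_iB_{ii}\bar y_i^2=M\,\mathbb E\big[(v^\top Bv)(v^\top\bar y)^2\big]=\mathbb E\,\frac{\|\bar y\|^2\operatorname{tr}B+2\bar y^\top B\bar y}{M+2}\le|H|+2,$$
where we used $\mathbb E\|\bar y\|^2=M$. So $\mathbb E\|B\zeta\|^2\le(1+\sigma^2)(|H|+2)/n\to0$. Both $g$ and $rg$ are bounded and vanish on $(-\infty,1/2]$, so the condition holds. ∎

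### B.3 Proof of Corollary 3

Rescale so that $s/2=1$ and $S=1$. Then $\|b\|^2\ge1/2$ and $d_p(1)\le2^pd_p(s)$. Use (3) with $t=1$ on $[1,\infty]$.

If no constant worked in (a), there would be a sequence of failures with $n/d_2(s)\to\infty$. That sequence is predictable, so $E_{gen}=o_P(1)$ by Proposition 2, a contradiction.

For (b) the failing sequence also has $\omega_n\to0$. Proposition 2 gives $D=\|b\|^2+o_P(1)$. It also gives $N=\|b\|^2+o_P(1)$, because $\|\Lambda^{-1/2}b\|\le1$. So the slope tends to one, again a contradiction.

For (c), apply (2) with $L=2$. The integrand is nonnegative, so $q(s)\ge0.99^2(1-\sqrt{0.02})>0.84$. ∎

## C The exact frontier: proofs

Put $w(r)=\omega/[r(r+\omega)]$. Then
$$\mathsf D=\int\frac{\varphi^2}{r+\omega}\,d\nu+\rho c^2\int w\,d\nu,\qquad \int w\,d\nu>0 .$$

### C.1 Preliminaries

*Step 1: the image span.* From $d_1^2\le d\,d_2$ we get $d/M\ge\omega_n^2M/d_2\to\infty$. Let $P$ project onto $\mathrm{span}(\xi_1,\dots,\xi_M)$, and put $b_\perp=(I-P)b$.

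Apply Lemma 7 with $\omega'=\omega$, $\zeta=0$, and a continuous $g$ equal to $1/(r+\omega)$ on $[-\omega/2,\infty)$. With probability tending to one, $g(A)=(XX^\top/M)^{-1}$ and so $\beta=Ph$. For $h=\varphi(\Lambda)b$ with $\varphi$ continuous on $[1,\infty]$, this gives

$$\|Ph-\Lambda(\Lambda+\omega)^{-1}h\|_\Lambda=o_P(1). \tag{11}$$

Both $\Lambda^{-1/2}h$ and $\Lambda^{-1/2}b$ are bounded. Hence, in probability,

$$\|Ph\|^2\to\int\frac{\varphi^2}{r+\omega}\,d\nu,\qquad h^\top b_\perp\to\int\varphi w\,d\nu,\qquad \|b_\perp\|^2\to\int w\,d\nu. \tag{12}$$

The same limits hold for $P_+$, which uses one more image.

We also use that a uniform $k$-dimensional subspace of $\mathbb R^m$ captures a $\mathrm{Beta}(k/2,(m-k)/2)$ fraction of the squared norm of a fixed vector. This fraction is $k/m+o_P(1)$ as $m\to\infty$.

*Step 2: the convex program.* If $\rho=0$, the scalar $c$ plays no role. Cauchy–Schwarz gives

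$$\mathsf D\ge\int\frac{t^2}{r}\cdot\frac{r+\omega}{r+\rho\omega}\,d\nu\ \ge\ \mathsf N^2. \tag{13}$$

So $\mathsf D\le a^{-2}$ on the feasible set, which bounds $c$ when $\rho>0$. The objective then bounds $\varphi$ in $L^2(\nu)$. A minimizer exists by convexity and weak compactness.

The point $\varphi\equiv c=1/(2a)$ is strictly feasible. The Karush–Kuhn–Tucker conditions therefore hold at the minimizer, with a multiplier $\mu\ge0$. Stationarity in $\varphi$ reads

$$2(t-1)=\frac{\mu}{r}(1-2a\varphi),\qquad\text{that is,}\qquad \varphi(r)=\frac{1+\frac{\mu}{2r}-\frac{\rho\omega c}{r+\omega}}{\frac r{r+\omega}+\frac{\mu a}r}. \tag{14}$$

We use this continuous version of $\varphi$, so (14) holds on all of $[1,\infty]$. From now on $t,\mathsf N,\mathsf D$ denote values at the minimizer. Equation (14) rules out $\varphi=t=0$ at any finite $r$, so $\mathsf D>0$.

If $\mathcal E(a)>0$, then (14) forces $\mu>0$. Complementary slackness, and stationarity in $c$ combined with (14), then give

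$$\mathsf N=a\mathsf D,\qquad \rho c\int w\,d\nu=\rho\int\varphi w\,d\nu,\qquad\text{and hence}\qquad\int\frac{t\varphi}r\,d\nu=\mathsf D. \tag{15}$$

### C.2 Proof of Proposition 4(a)

We may assume $\mathcal E(a)>0$. Put $h=\varphi(\Lambda)b$ and $u^\circ=t(\Lambda)b$.

*Step 1: alignment with $h$.* In this step let $b_\perp=(I-P_+)b$. Decompose
$$h=P_+h+\hat c\,b_\perp+h',\qquad \hat c=h^\top b_\perp/\|b_\perp\|^2 ,$$
so that $h'$ is orthogonal to $\xi_0,\dots,\xi_M$ and to $b$.

Let $v$ be the unit gradient direction at the seed. It depends on $O$ only through the vectors $O\xi_i$ and $Ob$. Condition on these vectors, the $\xi_i$, the noise and the random bits. Then $v$ is fixed, and $Oh'$ is uniform on a sphere in a subspace of dimension at least $d-M-2$. So
$$\mathbb E(v^\top Oh')^2\le\frac{\|h\|^2}{d-M-2}\to0 .$$

For the remaining part of $h$, Lemma 5, (12) and (15) give
$$\big(v^\top O(h-h')\big)^2\le\|P_+h\|^2+\hat c^2\|P_Ub_\perp\|^2=\mathsf D+o_P(1).$$

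Thus $\big((v^\top Oh)^2-\mathsf D\big)_+\to0$ in probability. This quantity is bounded, so it also converges in $L^1$. Averaging over the seed and applying Jensen's inequality yields $C_h\le\mathsf D+o_P(1)$. By (8),

$$2u^\top h\le D+\mathsf D+o_P(1). \tag{16}$$

*Step 2: duality.* Equation (14) says that $2\Lambda(u^\circ-b)=\mu(b-2ah)$. By (9) and convexity,
$$E_{gen}\ge\|u^\circ-b\|_\Lambda^2+\mu\,(u-u^\circ)^\top(b-2ah).$$
Weak convergence of $\nu_n$ and (15) give
$$\|u^\circ-b\|_\Lambda^2\to\mathcal E(a),\qquad u^{\circ\top}(b-2ah)\to\mathsf N-2a\mathsf D=-a\mathsf D .$$
Substituting $u^\top b=N$ and (16),
$$E_{gen}\ge\mathcal E(a)+\mu\,(N-aD)-o_P(1).$$
On the event $\mathrm{slope}\ge a$ the middle term is nonnegative. ∎

### C.3 Proof of Proposition 4(b)

The learner below is equivariant, so we set $O=I$. It draws a uniform $T$-dimensional subspace $U$ orthogonal to its $M$ images. It presents an orthonormal basis of $U$, which reveals $P_Ub$. It returns
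$$\hat\beta=\hat\beta_{t_1}+c\,P_Ub,\qquad t_1(r)=\frac{r\varphi(r)}{r+\omega}.$$

*Step 1: the norm.* The two summands are orthogonal. Proposition 2 and (12) give $D\to\mathsf D$.

*Step 2: the prediction.* Write $P_Ub=\hat\rho\,b_\perp+\chi$, where $\hat\rho=\|P_Ub_\perp\|^2/\|b_\perp\|^2\to\rho$. Then $\chi\perp b_\perp$ and $\|\chi\|\le1$. Given $X$, the vector $\chi$ is spherically symmetric in a $(d-M-1)$-dimensional subspace of $\ker P$. Hence
$$\mathbb E\big[\|\chi\|_\Lambda^2\mid X\big]\le\frac{\operatorname{tr}((I-P)\Lambda)}{d-M-1}.$$

To bound the trace, fix $j\in H$. The vector $X^\top WG^{-1}e_j/\sqrt M$ lies in the range of $P$. It equals $\sqrt{s_j}\,e_j$ on $H$, and its squared norm outside $H$ is at most $\|K_1\|\|G^{-1}\|$. So $s_j(1-P_{jj})\le\omega+o_P(1)$, uniformly over $j\in H$. The coordinates outside $H$ contribute at most $d_1$. The trace is therefore $O_P(M)=o_P(d)$, and $\|\chi\|_\Lambda=o_P(1)$.

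Combining this with Proposition 2 and with (11) for $h=b$ gives $\|\hat\beta-t(\Lambda)b\|_\Lambda=o_P(1)$. Hence $E_{gen}\to\mathcal E(a)$ and $N\to\mathsf N$. The slope tends to $\mathsf N/\mathsf D\ge a$. By (15), equality holds when $\mathcal E(a)>0$. ∎

### C.4 Proof of Proposition 4(c)

The function $\mathcal E$ is nondecreasing. For $a_1<a_2$, multiplying a minimizer for $a_1$ by $a_1/a_2$ makes it feasible for $a_2$. Minimizers have $\|t\|_{L^2(\nu)}\le2$, because the zero solution is feasible. So
$$\sqrt{\mathcal E(a_2)}\le\sqrt{\mathcal E(a_1)}+2(1-a_1/a_2),$$
which proves continuity.

If $\mathcal E(1)=0$, the minimizer has $t=1$ almost everywhere. Since $\omega>0$, $\rho<1$ and $\nu\neq\delta_\infty$, (13) then gives $\mathsf D>\int r^{-1}d\nu=\mathsf N$. This contradicts feasibility.

Finally, let $\nu=\delta_1$. Then $\mathsf N=t$, and (13) gives $\mathsf D\ge t^2/q_*$, with equality when $\varphi=c$. The feasible gains are exactly $0\le t\le q_*/a$, and minimizing $(1-t)^2$ over them gives (6). ∎
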